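# A Short Proof of the Normal Cone Characterization of Linear Regularity for Convex Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_m$ be closed convex subsets of a real Banach space with nonempty intersection $C$. A theorem of Ng and Yang says that this collection is linearly regular exactly when it has the strong CHIP and its normal cones have Jameson's property (G) with one constant for all points of $C$. We give a short proof of the full quantitative theorem, with the same constant on both sides and for all conjugate exponents $1\le p,q\le\infty$. The proof uses the Hahn–Banach theorem, Hölder's inequality and one Cauchy sequence. It also gives the corresponding theorem for a closed convex set meeting a closed subspace.

**Key words.** linearly regular, strong CHIP, property (G), normal cone, tangent cone, error bound, Hahn–Banach theorem

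**AMS Subject Classifications.** 90C25, 90C31, 49J52, 46A22

## 1 Introduction

The purpose of this paper is to simplify the proof of the theorem of Ng and Yang [13, Theorem 4.2], which describes the linear regularity of finitely many intersecting closed convex sets in a Banach space by their tangent and normal cones. Linear regularity was developed by Bauschke and Borwein for the analysis of projection algorithms [2]. The strong conical hull intersection property (strong CHIP) is due to Deutsch, Li and Ward [6], and property (G) to Jameson [10]. Bauschke, Borwein and Li [3] related the three notions in Euclidean spaces.

The proof in [13] first treats cones, using Fenchel conjugates and exact infimal convolutions for $1<p<\infty$. The endpoint exponents are reached by limits and weak\* compactness. The passage to general convex sets then requires the bipolar theorem, an asymptotic comparison of distance functions, and an approximate projection result imported from [12].

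Later work places the theorem in wider theories: weak sharp minima (Burke and Deng [5]), metric subregularity and subsmooth sets (Zheng and Ng [15, 16]), and error bounds for convex functions (see Ioffe [9, Section 7.1.1]). The shortest earlier route that we know combines an approximate projection lemma, obtained from the principles of Bishop–Phelps [4] or Ekeland [7], with subdifferential calculus. The treatment of the local problem by Huang and Wei [8] is an example. It quotes the projection lemma, passes to tangent cones by a limit argument, and reaches normal cones by separation and the subdifferential sum rule.

Our proof, given in Theorem 3.1, is a single cycle:
$$\text{distance inequality}\ \Rightarrow\ \text{normal cones}\ \Rightarrow\ \text{tangent cones}\ \Rightarrow\ \text{distance inequality}.$$
Two observations make it short. First, one Hahn–Banach extension, dominated by the distances to the sets themselves, splits a normal functional into normals to the $C_i$ (Lemma 2.2). This gives the strong CHIP, the bound in property (G) and the attainment of the minimum together, for every $p$. No distance function has to be differentiated or conjugated. Second, the return from tangent cones to sets needs neither a supporting functional nor a quoted variational principle. A telescoping sum and the triangle inequality suffice (Lemma 2.3). The only results used without proof are the Hahn–Banach theorem and the duality of the $p$- and $q$-norms on $\mathbb R^m$.

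Only simplicity of proof is claimed. The theorems are those of [13], and Remark 2.1 records the origin of the ideas. The same lemmas give the results of [13] on cones and on extensions from a subspace. For completeness, Section 4 verifies directly its result on Lipschitz error bounds for multifunctions.

## 2 Definitions and Preliminary Lemmas

All vector spaces are real. Let $X$ be a normed space with dual $X^*$. For a convex set $S\subseteq X$ and $z\in S$, the tangent and normal cones are
$$T_S(z)=\overline{\bigcup_{s>0}s(S-z)},\qquad N_S(z)=\{x^*\in X^*: x^*(y-z)\le 0,\ \forall y\in S\}.$$
Thus $T_S(z)$ is a closed convex cone, $S\subseteq z+T_S(z)$, and the elements of $N_S(z)$ are exactly the continuous linear functionals that are nonpositive on $T_S(z)$.

Throughout, $1\le p,q\le\infty$ and $\frac1p+\frac1q=1$. We write $|(a_i)|_p$ for the $p$-norm of $(a_1,\dots,a_m)\in\mathbb R^m$. On nonnegative vectors this norm is nondecreasing in each coordinate.

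Let $C_1,\dots,C_m$ be closed sets with $C:=\bigcap_i C_i\ne\emptyset$. The collection is *linearly regular* if $\operatorname{dist}(\cdot,C)\le\tau\max_i\operatorname{dist}(\cdot,C_i)$ for some $\tau>0$. When the sets are convex, it has the *strong CHIP* if $N_C(z)=\sum_iN_{C_i}(z)$ for all $z\in C$. Convex cones $K_1,\dots,K_m$ have *property (G)* if, for some $\alpha>0$, every $u\in\sum_iK_i$ can be written as $u=\sum_iu_i$ with $u_i\in K_i$ and $\max_i\|u_i\|\le\alpha\|u\|$.

We use the Hahn–Banach theorem in the following form [14, Theorem III.5].

**(HB)** *Let $E$ be a vector space and $P:E\to\mathbb R$ a convex function. If a linear functional on a subspace of $E$ is majorized there by $P$, then it has a linear extension to $E$ that is majorized by $P$ everywhere.*

**Lemma 2.1.** *Let $S\subseteq X$ be convex, $z\in S$ and $h\in X$. Then*
$$x^*(h)\le\|x^*\|\operatorname{dist}(h,T_S(z))\le\|x^*\|\operatorname{dist}(z+h,S),\qquad\forall x^*\in N_S(z).\tag{2.1}$$
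*Moreover, some $x^*\in N_S(z)$ with $\|x^*\|\le1$ satisfies $x^*(h)=\operatorname{dist}(h,T_S(z))$.*

*Proof.* For $v\in T_S(z)$ we have $x^*(h)\le x^*(h-v)\le\|x^*\|\|h-v\|$. This and $S-z\subseteq T_S(z)$ give (2.1).

The function $P=\operatorname{dist}(\cdot,T_S(z))$ is convex, nonnegative and positively homogeneous, so it majorizes $th\mapsto tP(h)$ on $\mathbb Rh$. Let $x^*\le P$ be an extension given by (HB). Since $P\le\|\cdot\|$ and $P=0$ on $T_S(z)$, we have $\|x^*\|\le1$ and $x^*\in N_S(z)$. □

The main theorem needs only the case $W=X$ of the next lemma.

**Lemma 2.2.** *Let $C_1,\dots,C_m\subseteq X$ be convex sets containing $z$. Let $z^*$ be a linear functional on a subspace $W$ of $X$, and let $\mu\ge0$. The following are equivalent:*

(a) *There are $z_i^*\in N_{C_i}(z)$ with $\sum_iz_i^*=z^*$ on $W$ and $|(\|z_i^*\|)|_q\le\mu$.*

(b) $z^*(h)\le\mu\,|(\operatorname{dist}(h,T_{C_i}(z)))|_p,\quad\forall h\in W$.

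(c) $z^*(h)\le\mu\,|(\operatorname{dist}(z+h,C_i))|_p,\quad\forall h\in W$.

*If they hold for some $\mu$, then one of the decompositions in (a) minimizes $|(\|z_i^*\|)|_q$.*

*Proof.* (a)⇒(b) follows from (2.1) and Hölder's inequality, and (b)⇒(c) from $C_i-z\subseteq T_{C_i}(z)$.

(c)⇒(a). Define a convex function on $X^m$ by
$$P(h_1,\dots,h_m)=\mu\,|(\operatorname{dist}(z+h_i,C_i))|_p .$$
By (c), it majorizes the functional $(h,\dots,h)\mapsto z^*(h)$, $h\in W$. So (HB) gives linear functionals $z_1^*,\dots,z_m^*$ on $X$ whose sum is $z^*$ on $W$ and which satisfy
$$\sum_iz_i^*(h_i)\le P(h_1,\dots,h_m)\le\mu\,|(\|h_i\|)|_p,\qquad\forall h_1,\dots,h_m\in X.\tag{2.2}$$
The second inequality holds because $z\in C_i$.

By (2.2), each $z_i^*$ is continuous. Taking the supremum over $\|h_i\|\le a_i$ gives $\sum_ia_i\|z_i^*\|\le\mu|(a_i)|_p$ for all $a_i\ge0$, that is, $|(\|z_i^*\|)|_q\le\mu$. Next let $y\in C_i$, and take $h_i=y-z$ and $h_j=0$ for $j\ne i$. Then $P$ vanishes, so $z_i^*(y-z)\le0$. Hence $z_i^*\in N_{C_i}(z)$.

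Finally, the numbers $\mu\ge0$ satisfying (c) form a closed set. Applying (a) with the least of them gives the last assertion. □

**Lemma 2.3.** *Let $S$ be a nonempty closed convex subset of a Banach space $X$. Then*
$$\operatorname{dist}(x,S)=\sup_{z\in S}\operatorname{dist}(x,z+T_S(z)),\qquad\forall x\in X.$$

*Proof.* The inequality $\ge$ holds because $S\subseteq z+T_S(z)$. For the converse, fix $\epsilon\in(0,1)$ and $z_0\in S$. Given $z_n$, choose $z_{n+1}\in S$ to minimize $\|x-\cdot\|+\epsilon\|\cdot-z_n\|$ over $S$ to within $2^{-n}$:
$$\|x-z_{n+1}\|+\epsilon\|z_{n+1}-z_n\|\le\|x-y\|+\epsilon\|y-z_n\|+2^{-n},\qquad\forall y\in S.\tag{2.3}$$
Putting $y=z_n$ and summing over $n$ gives $\epsilon\sum_n\|z_{n+1}-z_n\|\le\|x-z_0\|+2$. Hence $z_n$ converges to some $z\in S$, and letting $n\to\infty$ in (2.3) yields
$$\|x-z\|\le\|x-y\|+\epsilon\|y-z\|,\qquad\forall y\in S.\tag{2.4}$$

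The right side of (2.4) is convex and continuous in $y$, and equality holds at $y=z$. A convex function that is minimized over a segment at the endpoint $z$ is also minimized at $z$ over the ray from $z$ along that segment. So (2.4) holds on $z+\bigcup_{s>0}s(S-z)$ and, by continuity, on $z+T_S(z)$.

For $y\in z+T_S(z)$, inserting $\|y-z\|\le\|x-y\|+\|x-z\|$ in (2.4) gives $(1-\epsilon)\|x-z\|\le(1+\epsilon)\|x-y\|$. Therefore
$$\operatorname{dist}(x,z+T_S(z))\ge\frac{1-\epsilon}{1+\epsilon}\operatorname{dist}(x,S).$$
Since $\epsilon\in(0,1)$ was arbitrary, the lemma follows. □

**Remark 2.1.** Lemma 2.1 is classical. Lemma 2.2 replaces the sum and chain rules of convex analysis. Its proof combines the usual diagonal embedding with the Hahn–Banach argument familiar from the extension of positive functionals. The statement of Lemma 2.3 is equivalent to [13, Lemma 2.2], which is derived there from a result on supporting functionals in [12]. Inequality (2.4) is the weak form of Ekeland's principle [7] for the function $\|x-\cdot\|$. The recursion (2.3) that proves it is an inexact proximal iteration with the distance as the cost of moving, an idea studied by Attouch and Soubeyran [1].

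## 3 Linear Regularity and Normal Cones

We can now prove [13, Theorem 4.2].

**Theorem 3.1.** *Let $C_1,\dots,C_m$ be closed convex subsets of a Banach space $X$ with $C:=\bigcap_iC_i\ne\emptyset$. Let $\tau>0$ and $1\le p,q\le\infty$ with $\frac1p+\frac1q=1$. The following are equivalent:*

(i) *For every $z\in C$, one has $N_C(z)=\sum_iN_{C_i}(z)$ and*
$$\min\Big\{|(\|z_i^*\|)|_q:\ z_i^*\in N_{C_i}(z),\ \sum_iz_i^*=z^*\Big\}\le\tau\|z^*\|,\qquad\forall z^*\in N_C(z).$$

(ii) $\operatorname{dist}(x,z+T_C(z))\le\tau\,|(\operatorname{dist}(x,z+T_{C_i}(z)))|_p,\quad\forall x\in X,\ \forall z\in C$.

(ii\*) $\operatorname{dist}(h,T_C(z))\le\tau\,|(\operatorname{dist}(h,T_{C_i}(z)))|_p,\quad\forall h\in X,\ \forall z\in C$.

(iii) $\operatorname{dist}(x,C)\le\tau\,|(\operatorname{dist}(x,C_i))|_p,\quad\forall x\in X$.

*Proof.* The substitution $x=z+h$ shows that (ii)⇔(ii\*).

(iii)⇒(i). Let $z\in C$. Since $C\subseteq C_i$, we have $\sum_iN_{C_i}(z)\subseteq N_C(z)$. If $z^*\in N_C(z)$, then (2.1) and (iii) give
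$$z^*(h)\le\|z^*\|\operatorname{dist}(z+h,C)\le\tau\|z^*\|\,|(\operatorname{dist}(z+h,C_i))|_p,\qquad\forall h\in X.$$
This is condition (c) of Lemma 2.2 with $\mu=\tau\|z^*\|$. The lemma gives the required decomposition and shows that the minimum is attained.

(i)⇒(ii\*). Given $z\in C$ and $h\in X$, use Lemma 2.1 to choose $z^*\in N_C(z)$ with $\|z^*\|\le1$ and $z^*(h)=\operatorname{dist}(h,T_C(z))$. By (i), condition (a) of Lemma 2.2 holds with $\mu=\tau$. Condition (b) at $h$ is then the desired inequality.

(ii)⇒(iii). Since $C_i\subseteq z+T_{C_i}(z)$, statement (ii) gives
$$\operatorname{dist}(x,z+T_C(z))\le\tau\,|(\operatorname{dist}(x,C_i))|_p,\qquad\forall z\in C.$$
Take the supremum over $z$ and apply Lemma 2.3. □

**Remark 3.1.** For $p=1$ and $q=\infty$, the theorem shows that linear regularity is equivalent to the strong CHIP together with property (G) for $\{N_{C_i}(z)\}_{i=1}^m$, with a constant independent of $z\in C$.

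**Remark 3.2.** The proofs of (iii)⇒(i) and (i)⇒(ii\*) treat one point $z$ at a time and do not use completeness. If the $C_i$ are closed convex cones, then (ii\*) at $z=0$ is exactly (iii). So for cones in any normed space, (iii) is equivalent to (i) at the single point $z=0$. This is [13, Theorem 4.1].

**Remark 3.3.** Theorem 3.1 contains the Bishop–Phelps theorem that a nonempty closed convex set $S\ne X$ has a support point. Indeed, if $N_S(z)=\{0\}$ for all $z\in S$, then (i) holds with $m=1$, $C_1=S$ and $\tau=\frac12$, and (iii) forces $S=X$. Every proof must therefore establish or quote a result of this strength. Here that work is done by (2.3).

The same three steps prove [13, Theorem 4.4].

**Theorem 3.2.** *Let $K$ be a closed convex subset and $W$ a closed subspace of a Banach space $X$, with $C:=K\cap W\ne\emptyset$. Let $N^W_C(z)\subseteq W^*$ denote the normal cone of $C$ computed in $W$. For $\tau>0$, the following are equivalent:*

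(i) $\min\{\|z^*\|:z^*\in N_K(z),\ z^*|_W=w^*\}\le\tau\|w^*\|,\quad\forall z\in C,\ \forall w^*\in N_C^W(z)$.

(ii) $\operatorname{dist}(h,T_C(z))\le\tau\operatorname{dist}(h,T_K(z)),\quad\forall h\in W,\ \forall z\in C$.

(iii) $\operatorname{dist}(x,C)\le\tau\operatorname{dist}(x,K),\quad\forall x\in W$.

*Proof.* We apply Lemmas 2.1 and 2.3 to $C$ in the Banach space $W$, and Lemma 2.2 with $m=1$ and $C_1=K$.

If (iii) holds and $w^*\in N_C^W(z)$, then (2.1) gives $w^*(h)\le\tau\|w^*\|\operatorname{dist}(z+h,K)$ for $h\in W$. Lemma 2.2 yields (i).

If (i) holds and $h\in W$, choose $w^*\in N^W_C(z)$ with $\|w^*\|\le1$ and $w^*(h)=\operatorname{dist}(h,T_C(z))$. The implication (a)⇒(b) of Lemma 2.2 yields (ii).

If (ii) holds, then $\operatorname{dist}(x,z+T_C(z))\le\tau\operatorname{dist}(x,K)$ for all $x\in W$ and $z\in C$. Lemma 2.3 yields (iii). □

**Remark 3.4.** When $K$ is a cone, the point $z=0$ again suffices. Replacing functionals by their negatives, (iii) holds if and only if every $w^*\in W^*$ that is nonnegative on $K\cap W$ extends to a functional on $X$ that is nonnegative on $K$ and has norm at most $\tau\|w^*\|$. This is the positive extension criterion of [13, Theorem 4.3].

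## 4 Lipschitz Error Bounds for Multifunctions

The link with error bounds in [13, Theorem 3.3] is independent of the preceding results and follows from the triangle inequality. Estimates of this kind are familiar in the local theory; see [11]. Let $X$ and $Y$ be metric spaces, and give $X\times Y$ the sum metric. Linear regularity is defined as in Section 2. It is unaffected if this metric is replaced by the Euclidean product metric used in [13].

**Theorem 4.1.** *Let $F:X\to2^Y$ have closed graph $G$, and let $b\in Y$ satisfy $S:=F^{-1}(b)\ne\emptyset$. Put $H=X\times\{b\}$. Then $\{G,H\}$ is linearly regular if and only if there is $\tau>0$ with*
$$\operatorname{dist}(x,S)\le\tau\operatorname{dist}(b,F(x)),\qquad\forall x\in X.\tag{4.1}$$

*Proof.* Since $G\cap H=S\times\{b\}$, every $w=(x,y)$ satisfies
$$\operatorname{dist}(w,G\cap H)=\operatorname{dist}(x,S)+d(y,b),\qquad\operatorname{dist}(w,H)=d(y,b).$$
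If the pair is linearly regular with constant $\tau$, taking $y=b$ gives $\operatorname{dist}(x,S)\le\tau\operatorname{dist}((x,b),G)\le\tau\operatorname{dist}(b,F(x))$.

Conversely, (4.1) shows that every $(u,v)\in G$ satisfies
$$\operatorname{dist}(x,S)\le d(x,u)+\tau d(v,b)\le d(x,u)+\tau d(y,v)+\tau d(y,b).$$
Taking the infimum over $(u,v)\in G$, we obtain
$$\operatorname{dist}(w,G\cap H)\le\max\{1,\tau\}\operatorname{dist}(w,G)+(1+\tau)\operatorname{dist}(w,H).\qquad\square$$

For a lower semicontinuous $f:X\to\mathbb R$ with $\{f\le0\}\ne\emptyset$, the choice $F(x)=[f(x),\infty)$ and $b=0$ gives the epigraph version, [13, Corollary 3.2].
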